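# How Nonlocal Must a Surrogate Be? Horizon and Tail Thresholds for Pulse Attenuation in Disordered Metamaterials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether a stable radial nonlocal kernel, as used in MetaNOR, can reproduce a pulse front in a disordered bar. The bar has constant density and i.i.d. cells, the pulse has width $\ell\to\infty$, and the aligned fronts are compared at times of order $\ell^2$. For a Gaussian pulse and kernels of horizon $\delta$ and norm at most $\Lambda$, the best asymptotic error lies between $c/n$ and $C\log^2 n/n$, where $n=\log(\ell^4\Lambda)/\log(\ell/\delta)$. For polynomially bounded norm, the error can therefore vanish if and only if $\delta\ge\ell^{1-o(1)}$. Without a finite horizon, two shared kernel features serve all such bars with attenuation coefficient in a given bounded range. Their tail can exceed $|\xi|^{-4}$ by an arbitrarily slowly growing factor, and every successful kernel must exceed this order with both signs.

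## 1 Introduction

A *nonlocal surrogate* replaces a finely layered material by a homogeneous one whose points interact through a kernel. Such models have been calibrated to reproduce the decay and spreading of stress pulses over long distances [1, 2]. Zhang, You and Yu [3] proposed MetaNOR, which learns a few kernel features from known microstructures and transfers them to a new one. Their first metamaterial experiment concerns bars with random layer thicknesses.

The prediction bound of [3] contains statistical and discretization terms, which can be made small, and a modeling error, which is assumed bounded. Its constant grows exponentially with the prediction time. How far this guarantee can be improved depends on what the best kernel can do.

For disordered bars the answer is not evident. Scattering takes energy out of the pulse front, which spreads according to a heat equation [4–6]. The surrogate is homogeneous and conserves the energy of every Fourier mode. We therefore ask: *Can an energy-conserving kernel imitate scattering attenuation, and if so, how long must its range be and how many features does it need?*

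**Main Contributions:** our results concern the shape of the front of a long pulse in a bar with i.i.d. cells, constant density and nonzero attenuation.

1. We prove an error floor for a Gaussian pulse that holds for all stable kernels of given horizon and norm. The kernel may depend on the realized microstructure, so no learning algorithm can avoid the floor.
2. We construct kernels that attain the floor up to a squared logarithm. For polynomially bounded norm, the horizon needed to follow a pulse of width $\sqrt T$ until time $T$ is exactly $T^{1/2-o(1)}$.
3. We construct two features of unbounded support that serve all bars with attenuation coefficient in a given bounded range. One feature is not enough.
4. We show that $|\xi|^{-4}$ is the exact threshold for the tail of such a kernel, and that the kernel must change sign at arbitrarily large distances.

Appendix A discusses earlier work, and Appendices B–D contain the proofs.

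## 2 Disordered Bars and Nonlocal Surrogates

We write $\hat\phi(q)=\int\phi(y)e^{-iqy}dy$. Positive constants $c$ and $C$ may change from line to line.

### 2.1 The High-Fidelity Model

**Assumption 2.1 (Independent Cells).** The bar occupies $\mathbb R$, has unit density, and consists of cells $(x_{j-1},x_j)$, $j\in\mathbb Z$, with $x_0=0$. The cells, each described by its length $l_j$ and its profile of Young's modulus $E$, are i.i.d. Both $l_j$ and $E$ are bounded above and below by positive constants.

This assumption holds throughout. Put $\bar l=\mathbb E\,l_1$ and

$$
c_0^{-2}=\frac1{\bar l}\,\mathbb E\int_{0}^{x_1}\frac{dx}{E},\qquad \nu=\frac{c_0^2}{E}-1,\qquad \zeta_j=\int_{x_{j-1}}^{x_j}\nu\,dx,\qquad \kappa=\frac{\mathbb E\,\zeta_1^2}{8\bar l}.
$$

The $\zeta_j$ have mean zero, and we call $\kappa$ the *attenuation coefficient*. We choose the time unit so that the effective speed $c_0$ equals $1$. In other time units, all kernels below are multiplied by $c_0^2$.

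The displacement solves

$$
u_{tt}=(Eu_x)_x,\qquad u(x,0)=0,\qquad u_t(x,0)=\phi(x/\ell),
$$

and we observe the velocity $v=u_t$. Define the front position and the spread pulse by

$$
X(t)=t-\frac12\sum_{j=1}^{\lfloor t/\bar l\rfloor}\zeta_j,\qquad \hat\phi_\tau(q)=e^{-\kappa\tau q^2}\hat\phi(q).
$$

**Proposition 2.2.** *Let $\phi\in H^1(\mathbb R)$, $\tau,Y>0$ and $t=\tau\ell^2$. As $\ell\to\infty$,*

$$
\max_{|y|\le Y}\big|v(X(t)+\ell y,t)-\tfrac12\phi_\tau(y)\big|\to0\quad\text{in probability}.
$$

*Moreover, $\mathbb E\,v(t+\ell y,t)\to\frac12\phi_{2\tau}(y)$ locally uniformly in $y$.*

This is the classical O'Doherty–Anstey law, and we claim no novelty for it. It is usually stated for transmission through a slab [5, 6], so Appendix D proves the version above.

### 2.2 The Nonlocal Model

A *kernel* is a finite even signed measure $\gamma$ on $\mathbb R$, with total variation $\|\gamma\|$. This includes integrable radial functions and their Riemann sums. The surrogate solves

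$$
\tilde u_{tt}(x,t)=\int\big(\tilde u(x+\xi,t)-\tilde u(x,t)\big)\,\gamma(d\xi)
$$

with the same initial data as $u$. Its symbol is $\lambda(k)=\int(1-\cos k\xi)\,\gamma(d\xi)$. The kernel is *stable* if $\lambda\ge0$, meaning that no mode grows exponentially. The velocity $\tilde v=\tilde u_t$ is then

$$
\tilde v(x,\tau\ell^2)=\frac1{2\pi}\int\cos\big(\tau\sqrt{S_\ell(q)}\big)\,e^{iqx/\ell}\,\hat\phi(q)\,dq,\qquad S_\ell(q)=\ell^4\lambda(q/\ell). \tag{1}
$$

Let $\mathcal K(\delta,\Lambda)$ be the set of stable kernels supported in $[-\delta,\delta]$ with $\|\gamma\|\le\Lambda$. The norm measures computational cost, since the time-step condition of [3] reads $\|\gamma\|\le1/(4\Delta t)$.

## 3 Limits and Constructions for Nonlocal Kernels

### 3.1 Prediction Error Bounds

In this subsection $\phi$ is the Gaussian with $\hat\phi(q)=e^{-q^2}$. Fix $Y>0$. For $t=\tau\ell^2$, define

$$
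e_\ell(\gamma,\tau)=\inf_{\tilde X\ge t/2}\ \max_{|y|\le Y}\big|v(X(t)+\ell y,t)-\tilde v(\tilde X+\ell y,t)\big|.
$$

The infimum removes errors in the position of the front. Given $\delta_\ell,\Lambda_\ell\ge1$, put

$$
n_\ell=\frac{\log(\ell^4\Lambda_\ell)}{\log(\ell/\delta_\ell)}\in[4,\infty],
$$

with $n_\ell=\infty$ when $\delta_\ell\ge\ell$.

**Theorem 3.1.** *Let $\kappa>0$. There are constants $c,C>0$ and $0<c_2<c_1\le1$, depending only on $\kappa$ and $Y$, such that the following holds for every integer $N\ge4$ and along any sequence $\ell\to\infty$.*

*(a) If $n_\ell\le N$, then with probability tending to one, every $\gamma\in\mathcal K(\delta_\ell,\Lambda_\ell)$ satisfies*

$$
\max_{i=1,2}\ e_\ell(\gamma,c_i/N)\ \ge\ \frac cN .
$$

*(b) If $n_\ell\ge N$, there are deterministic smooth kernels $\gamma_\ell\in\mathcal K(\delta_\ell,\Lambda_\ell)$ such that for each $\tau\in(0,1]$, with probability tending to one,*

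$$
e_\ell(\gamma_\ell,\tau)\ \le\ \frac{C\log^2N}{N}.
$$

*This bound holds with the choice $\tilde X=t$.*

**Corollary 3.2.** *Let $\kappa>0$. There are kernels $\gamma_\ell\in\mathcal K(\delta_\ell,\Lambda_\ell)$ with $e_\ell(\gamma_\ell,\tau)\to0$ in probability for every $\tau\in(0,1]$ if and only if $n_\ell\to\infty$. If $\Lambda_\ell\le\ell^a$ for a fixed $a$, this condition is $\delta_\ell\ge\ell^{1-o(1)}$.*

**Remark 1.** For bounded norm and $\delta_\ell=\ell^\beta$ with $0\le\beta<1$, the best error has order $1-\beta$, up to logarithms of $1-\beta$. Thus the horizon must be almost as long as the pulse. With a fixed horizon, convergence requires a norm that grows faster than every power of $\ell$.

### 3.2 Two Shared Features of Unbounded Support

We now ask for one kernel that does not depend on $\ell$. A stable kernel $\gamma\in L^1(\mathbb R)$ *reproduces* a bar if, for every Schwartz function $\phi$ and all $\tau,Y>0$, with $t=\tau\ell^2$,

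$$
\max_{|y|\le Y}\big|v(X(t)+\ell y,t)-\tilde v(t+\ell y,t)\big|\to0\quad\text{in probability as }\ell\to\infty .
$$

**Theorem 3.3.**

*(a) If $\gamma$ reproduces a bar with $\kappa>0$, then $\xi^4\gamma(\xi)$ is essentially unbounded both above and below on every half-line $(R,\infty)$.*

*(b) Let $\bar\kappa>0$, and let $w:[1,\infty)\to[1,\infty)$ be nondecreasing with $w\to\infty$. There are smooth, even, integrable functions $P_1,P_2$, with $P_1$ compactly supported and*

$$
|P_2(\xi)|\le C\,w(\xi)\,\xi^{-4}\qquad(\xi\ge1),
$$

*such that for each $\kappa\in[0,\bar\kappa]$, the kernel $P_1+\kappa P_2$ is stable and reproduces every bar with attenuation coefficient $\kappa$.*

*(c) Multiples of one kernel cannot reproduce two bars with different attenuation coefficients.*

Part (a) excludes every nonnegative kernel and every compactly supported kernel. In part (b), the dispersion curve has fine oscillations whose values follow a Cauchy law. Since the characteristic function of that law is $e^{-|u|}$, the oscillations look like damping near the front.

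**Remark 2.** The proofs use the bar only through Proposition 2.2. Both theorems therefore also hold for the mean field $\mathbb E\,v(t+\ell y,t)$, with $2\kappa$ in place of $\kappa$. In that case the constructions need no alignment of fronts.

## 4 Application to the Metamaterials of MetaNOR

In the first metamaterial experiment of [3], a cell consists of two layers with moduli $E_1,E_2$ and thicknesses uniform on $[(1-D)L,(1+D)L]$. We take the thicknesses to be independent. Then $\nu=\pm(E_1-E_2)/(E_1+E_2)$, and

$$
\kappa=\frac{D^2L}{24}\Big(\frac{E_1-E_2}{E_1+E_2}\Big)^2 .
$$

For the values $E_1=1$, $E_2=0.25$, $L=0.2$ used there, $\kappa=0.003\,D^2$.

A fixed horizon and a fixed norm bound give $n_\ell\to4$. For each $D>0$, Theorem 3.1(a) with $N=5$ then gives an error that stays bounded away from zero as the pulse lengthens. This holds for every stable learnt kernel, whatever the numbers of samples, tasks and features.

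If the horizon is removed, the low-dimensional hypothesis of [3] holds for the fronts: the kernels $c_0^2(P_1+0.003D^2P_2)$ reproduce all these bars. In the periodic experiment $\kappa=0$, so $P_1$ alone suffices on this time scale. The floor is therefore caused by the disorder.

## 5 Conclusion

An energy-conserving kernel can reproduce the attenuation of a pulse front in a bar with i.i.d. cells, and two features suffice. The cost is in the range of the kernel, for which we found the critical horizon exponent and the critical tail.

A factor $\log^2N$ remains between the two bounds of Theorem 3.1. The results are asymptotic and do not quantify the error of the finite simulations in [3]. They do not concern the scattered waves behind the front, and we do not claim that least-squares regression finds our kernels.

## Appendix A. Related Works

**Nonlocal Surrogates.** The evidence in [1–3] that nonlocal models reproduce long-distance pulse propagation is numerical. Minimax rates for kernel estimation are known when the data come from a nonlocal operator [7]. They do not address the error of the model class.

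**Long-Time Homogenization.** For periodic media, dispersive effective equations are accurate on arbitrary polynomial time scales [8]. For random media, Duerinckx, Gloria and Ruf [9] justify such equations up to a limited time scale. Schäffner and Schweizer [10] show that classical homogenization of a one-dimensional i.i.d. medium with matched impedance has critical time scale $\varepsilon^{-1}$, which is $\ell^2$ in our units. That is the closest lower bound we know. It concerns one effective equation, whereas Theorem 3.1 optimizes over all kernels in the class and over the front position. We know of no earlier horizon or tail threshold for this problem.

**Decay in Conservative Systems.** Two ideas come from the theory of unstable quantum states [11]. Exponential decay corresponds to a Cauchy distribution of frequencies, and finite variance forces quadratic decay at short times. Conservative realizations of dissipative systems by additional variables are also classical [12]. Our constructions use only the scalar displacement. The window in Lemma B.4 is Dolph's [13].

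## Appendix B. Detailed Proof for the Error Bounds

For a real odd function $p$, define

$$
\Phi_p(y,\tau)=\frac1{2\pi}\int e^{iqy-i\tau p(q)}e^{-q^2}dq .
$$

We reduce the problem to approximating $\phi_\tau$ by $\Phi_p$ with $p$ a polynomial. We use two standard facts.

- *Bernstein's inequality:* $\|F'\|_\infty\le m\|F\|_\infty$ for a trigonometric polynomial $F$ of degree $m$.
- *Van der Corput's lemma:* if $f$ is real and $|f''|\ge\mu$ on an interval $I$, then $|\int_Ie^{if}\psi|\le C\mu^{-1/2}(\|\psi\|_\infty+\|\psi'\|_1)$.

### B.1 Reduction to Polynomial Phases

**Lemma B.1.** *Let $n_\ell\le N$ and $\gamma_\ell\in\mathcal K(\delta_\ell,\Lambda_\ell)$. For $i=1,2$, let $\tau_i>0$ and $B_{i,\ell}\to+\infty$. There are a subsequence and a real odd polynomial $p$ of degree at most $N$ such that each profile*

$$
y\mapsto\tilde v\big(\ell(B_{i,\ell}+y),\tau_i\ell^2\big)
$$

*converges locally uniformly, either to $0$ or to $\frac12\Phi_p(y+b_i,\tau_i)$ for some $b_i\in\mathbb R$.*

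*Proof.* The hypothesis says that $\ell^4\Lambda_\ell(\delta_\ell/\ell)^N\le1$. In particular, $\delta_\ell/\ell\to0$. The Taylor polynomial of $S_\ell$ of degree $N$ has the form $q^2V_\ell(q)$ with $V_\ell$ even, and

$$
|S_\ell(q)-q^2V_\ell(q)|\le\ell^4\Lambda_\ell(\delta_\ell|q|/\ell)^{N+1}\le|q|^{N+1}\delta_\ell/\ell .
$$

By dominated convergence we may replace $\sqrt{S_\ell}$ in (1) by $q\sqrt{|V_\ell|}$, with an error tending to zero uniformly in $x$. Fix a norm on the polynomials of degree at most $N$. We pass to subsequences freely.

If $V_\ell$ is bounded, we may assume that it converges. Both profiles then tend to zero by the Riemann–Lebesgue lemma. Otherwise, we may assume that $\|V_\ell\|\to\infty$ and $V_\ell/\|V_\ell\|\to V$, where $V\ge0$ and $V\not\equiv0$.

Suppose $V$ is not constant. Then $q\sqrt V$ is not affine on any interval, since an identity $q^2V=(\alpha q+\alpha')^2$ forces $\alpha'=0$. By analyticity, $V>0$ and $(q\sqrt V)''\ne0$ on an open set of full measure. On its compact subintervals, $|(q\sqrt{V_\ell})''|\to\infty$ uniformly. Van der Corput's lemma and the integrability of $e^{-q^2}$ show that both profiles tend to zero.

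Suppose $V$ is constant. Write $V_\ell=\alpha_\ell^2(1+r_\ell)$, where $\alpha_\ell\to+\infty$ and $r_\ell$ is an even polynomial with $r_\ell(0)=0$ and $r_\ell\to0$. Locally in $C^2$,

$$
q\sqrt{V_\ell}=\alpha_\ell q+\tfrac12\alpha_\ell\,q\,r_\ell+O(\alpha_\ell\|r_\ell\|^2).
$$

If $\alpha_\ell\|r_\ell\|\to\infty$, the second derivative divided by $\alpha_\ell\|r_\ell\|$ converges to a nonzero polynomial. Both profiles again tend to zero.

In the remaining case $\frac12\alpha_\ell qr_\ell$ converges to an odd polynomial $p$, and the profiles equal

$$
\tfrac12\Phi_p(y+B_{i,\ell}-\tau_i\alpha_\ell,\tau_i)+\tfrac12\Phi_{-p}(y+B_{i,\ell}+\tau_i\alpha_\ell,\tau_i)+o(1).
$$

The second term tends to zero by the Riemann–Lebesgue lemma. The first has one of the stated limits, according to whether $B_{i,\ell}-\tau_i\alpha_\ell$ converges or tends to $\pm\infty$. ∎

### B.2 The Lower Bound

**Lemma B.2.** *If $f$ is a real polynomial of degree at most $N$ with $f(0)=0$, and $R>0$, then*

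$$
\min\Big(1,\max_{[-R,R]}f^2\Big)\le\frac{14N}{R}\int_{-2R}^{2R}(1-\cos f)\,dq .
$$

*Proof.* Assume $f\not\equiv0$. For $\rho\in[R,2R]$, let $F(\theta)=f(\rho\sin\theta)$ and $A=\|F\|_\infty\ge\max_{[-R,R]}|f|$. On $[-\pi/2,\pi/2]$, the function $|F|$ takes every value in $[0,A]$, and $|F'|\le NA$. Hence

$$
\int_{-\rho}^{\rho}\frac{1-\cos f}{\sqrt{\rho^2-q^2}}\,dq\ge\frac1{NA}\int_{-\pi/2}^{\pi/2}(1-\cos F)|F'|\,d\theta\ge\frac{A-\sin A}{NA}\ge\frac{\min(1,A^2)}{7N}.
$$

Integrate over $\rho\in[R,2R]$ and use $\int_{\max(R,|q|)}^{2R}(\rho^2-q^2)^{-1/2}d\rho\le2$. ∎

**Lemma B.3.** *There are $c_3>0$ and $0<c_2<c_1\le1$, depending only on $\kappa$ and $Y$, with the following property. Let $\tau_i=c_i/N$. For every real odd polynomial $p$ of degree at most $N$ and all $b_1,b_2\in\mathbb R$,*

$$
\eta:=\max_{i=1,2}\ \max_{|y|\le Y}|\Phi_p(y+b_i,\tau_i)-\phi_{\tau_i}(y)|\ge c_3/N .
$$

*Proof.* Choose a real even $\chi\in C_c^\infty(-Y,Y)$ with $\hat\chi>0$. For example, take $\chi=(\chi_1*\chi_1)^2$ for a narrow even bump $\chi_1$. Put

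$$
g=\hat\chi e^{-q^2},\qquad m_k=\int q^kg\,dq,\qquad f_i(q)=\tau_ip(q)-b_iq .
$$

Testing against $\chi$, $\chi'$ and $\chi''$ gives

$$
\Big|\int\big(e^{-if_i}-e^{-\kappa\tau_iq^2}\big)q^kg\,dq\Big|\le C\eta,\qquad k=0,1,2. \tag{2}
$$

Write $\langle f,h\rangle_R=\int_{-R}^Rfhg\,dq$, with norm $\|\cdot\|_R$. Suppose that $\eta\le\varepsilon\tau_2$, where $\varepsilon\le1$ is a small constant. We derive a contradiction.

*Step 1: the phase cannot be too small.* The real part of (2) with $k=0$ gives

$$
\int(1-\cos f_i)\,g\,dq\le C_1\tau_i . \tag{3}
$$

Let $Q^2=2m_4/m_2$. The real parts with $k=0,2$ give

$$
\tfrac12Q^2\|f_2\|_Q^2\ge\int(1-\cos f_2)(Q^2-q^2)g\,dq\ge\kappa m_4\tau_2-C\tau_2^2-C\eta .
$$

Fix $\varepsilon$ small. Then, for all sufficiently small $c_2$,

$$
\|f_2\|_Q^2\ge c_*\tau_2 . \tag{4}
$$

Here $C_1$ and $c_*$ depend only on $\kappa$ and $Y$. Choose $R\ge Q$ so large that $\epsilon_R=\int_{|q|>R}q^2g\,dq$ satisfies $4C_1\epsilon_R/\|q\|_Q^2\le c_*/3$.

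*Step 2: the phase cannot wind.* By (3) and Lemma B.2,

$$
\min\Big(1,\max_{[-R,R]}f_i^2\Big)\le C_RN\tau_i\le C_Rc_1 .
$$

Fix $c_1$ so that the right side is below $1$. Then $|f_i|\le1$ on $[-R,R]$, and (3) yields

$$
\|f_i\|_R^2\le4C_1\tau_i . \tag{5}
$$

*Step 3: the shift does not help.* The imaginary part of (2) with $k=1$ gives $|\int q\sin(f_2)\,g\,dq|\le C\eta$. On $[-R,R]$ we use $|f_2-\sin f_2|\le f_2^2$ and (5). Outside it we use the Cauchy–Schwarz inequality, $\sin^2f_2\le2(1-\cos f_2)$ and (3). The result is

$$
|\langle f_2,q\rangle_R|\le C_R\tau_2+\sqrt{2C_1\tau_2\epsilon_R}. \tag{6}
$$

*Step 4: comparison of the two times.* Let $\Pi$ be the $\langle\cdot,\cdot\rangle_R$-orthogonal projection onto the complement of the function $q$. Then $\Pi f_2=(\tau_2/\tau_1)\Pi f_1$. By (4)–(6),

$$
c_*\tau_2\le\|f_2\|_R^2=\|\Pi f_2\|_R^2+\frac{\langle f_2,q\rangle_R^2}{\|q\|_R^2}\le\Big(4C_1\frac{c_2}{c_1}+C_R\,c_2+\frac{c_*}3\Big)\tau_2 .
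$$

This fails when $c_2$ is small enough, independently of $N$. Thus $\eta>\varepsilon c_2/N$. ∎

*Proof of Theorem 3.1(a).* Fix $0<c'<\frac12\min(c_3,\phi_1(0))$, where $\phi_1$ is $\phi_\tau$ at $\tau=1$. We claim that for large $\ell$, every $\gamma\in\mathcal K(\delta_\ell,\Lambda_\ell)$ and all $\tilde X_i\ge\tau_i\ell^2/2$ satisfy

$$
\max_{i=1,2}\max_{|y|\le Y}\big|\tilde v(\tilde X_i+\ell y,\tau_i\ell^2)-\tfrac12\phi_{\tau_i}(y)\big|\ge c'/N .
$$

Otherwise, apply Lemma B.1 to a sequence of counterexamples. Neither limit can be zero, since $\phi_{\tau_i}(0)\ge\phi_1(0)$. The other alternative contradicts Lemma B.3. The claim is deterministic, so Proposition 2.2 gives (a) with $c=c'/2$. ∎

### B.3 The Upper Bound

**Lemma B.4.** *For every sufficiently large $m$, there is a real odd polynomial $p$ of degree at most $m$ such that*

$$
|\Phi_p(y,\tau)-\phi_\tau(y)|\le\frac{C\log^2m}{m}\qquad(y\ge-Y,\ 0\le\tau\le1).
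$$

*Proof. Step 1: a singular phase.* For $B\ge\max(1,Y)$, let $p_B(q)=\kappa q^2\cot(Bq)$. With $z=e^{2i\theta}$,

$$
e^{-iu\cot\theta}=\exp\Big(-u\frac{1+z}{1-z}\Big).
$$

Let $a_j(u)$ be the Taylor coefficients of the right side in $z$. They are entire in $u$, and $a_0(u)=e^{-u}$. Cauchy's estimate on $|z|=1/3$ gives $|a_j(u)|\le3^je^{|u|-\operatorname{Re}u}$.

For $u\ge0$, the right side is bounded by $1$ in the unit disc. Dominated convergence therefore gives

$$
\Phi_{p_B}(y,\tau)-\phi_\tau(y)=\lim_{r\uparrow1}\sum_{j\ge1}\frac{r^j}{2\pi}\int a_j(\kappa\tau q^2)\,e^{-q^2}e^{iq(y+2jB)}dq .
$$

Move each contour to $\operatorname{Im}q=H:=B/(2+4\kappa)$. Since $y+2jB\ge jB$, the $j$th integral has modulus at most

$$
\sqrt\pi\,3^je^{(1+2\kappa)H^2-jHB}\le\sqrt\pi\,3^je^{-jHB/2}.
$$

Let $K$ be a large integer, and take $B=C_0\sqrt{\log K}$ with $C_0=C_0(\kappa)$ large. Then

$$
|\Phi_{p_B}-\phi_\tau|\le1/K,\qquad\int_{|q|>B}e^{-q^2}dq\le1/K .
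$$

*Step 2: removing the poles.* Let $\theta_0=(\log K)/K$, let $T_{2K}$ be the Chebyshev polynomial, and put

$$
F_K(\theta)=\frac{T_{2K}(\cos\theta/\cos\theta_0)}{T_{2K}(1/\cos\theta_0)},\qquad h_K(\theta)=(1-F_K(\theta))\cot\theta .
$$

The function $1-F_K$ is a polynomial in $\cos^2\theta$ that is divisible by $\sin^2\theta$. Thus $h_K$ is an odd trigonometric polynomial of degree $2K$. Since $|F_K|\le1$, Bernstein's inequality gives $|1-F_K(\theta)|\le2K\operatorname{dist}(\theta,\pi\mathbb Z)$. Hence $|h_K|\le2K$.

Because $1/\cos\theta_0\ge\cosh\theta_0$, the denominator of $F_K$ is at least $K^2/2$. Consequently,

$$
|h_K(\theta)-\cot\theta|\le2/K\quad\text{when }\operatorname{dist}(\theta,\pi\mathbb Z)\ge\theta_0 .
$$

The set of $q$ for which $\theta=Bq$ violates this distance condition has Gaussian measure $O(\theta_0)$. Replacing $\cot(Bq)$ by $h_K(Bq)$ therefore changes $\Phi$ by $O(\log K/K)$.

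*Step 3: an algebraic polynomial.* Replace $h_K(Bq)$ by its Taylor polynomial of degree $d=\lceil2e^2KB^2\rceil$. By Bernstein's inequality, the remainder on $|q|\le B$ is at most

$$
\frac{2K(2KB^2)^{d+1}}{(d+1)!}\le2Ke^{-d}.
$$

This changes $\Phi$ by $O(1/K)$. The resulting $p$ is odd and has degree at most $d+2\le CK\log K$. Take $K$ to be the integer part of a small multiple of $m/\log m$. ∎

*Proof of Theorem 3.1(b).* For bounded $N$, the zero kernel suffices after enlarging $C$. So let $N$ be large. Decrease $\delta=\delta_\ell$ and $\Lambda=\Lambda_\ell$ continuously towards $1$ until $n_\ell=N$. Then

$$
(\ell/\delta)^N=\ell^4\Lambda,\qquad\delta/\ell\to0,\qquad(\Lambda\delta^2)^{N/2}\ge\Lambda\delta^N=\ell^{N-4}\to\infty . \tag{7}
$$

Take $p$ from Lemma B.4 with $m=\lfloor(N-1)/2\rfloor$. Choose a real even $\chi\in C_c^\infty(-\frac12,\frac12)$ with $\hat\chi(k)=1+O(|k|^N)$. Define

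$$
\omega(k)=\big(k+\ell^{-2}p(\ell k)\big)\hat\chi(\delta k),\qquad\hat\gamma_\ell=-\omega^2 .
$$

The kernel $\gamma_\ell$ is real, even, smooth and supported in $[-\delta,\delta]$. It has integral zero, so its symbol is $\omega^2\ge0$.

The inverse Fourier transform of $k^j\hat\chi(\delta k)$ has $L^1$ norm $\delta^{-j}\|\chi^{(j)}\|_1$. Young's inequality and (7) therefore give

$$
\|\gamma_\ell\|\le C_{p,\chi}\big(\delta^{-2}+\ell^{-4}(\ell/\delta)^{N-1}\big)=C_{p,\chi}\big(\delta^{-2}+\Lambda\delta/\ell\big)=o(\Lambda).
$$

Hence $\gamma_\ell\in\mathcal K(\delta,\Lambda)$ for large $\ell$.

Since $\ell(\delta/\ell)^N\le\ell^{-3}$, we have $\ell^2\omega(q/\ell)=\ell q+p(q)+o(1)$ locally uniformly. By (1),

$$
\tilde v(t+\ell y,t)=\tfrac12\Phi_p(y,\tau)+\tfrac12\Phi_{-p}(y+2\tau\ell,\tau)+o(1)=\tfrac12\Phi_p(y,\tau)+o(1). \tag{8}
$$

For any $\tau_0>0$, this is uniform in $|y|\le Y$ and $\tau\in[\tau_0,1]$. Lemma B.4 and Proposition 2.2 complete the proof. ∎

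*Proof of Corollary 3.2.* If $n_\ell$ is bounded along a subsequence, part (a) excludes convergence.

Suppose $n_\ell\to\infty$. By (8), there are numbers $\ell_N\uparrow\infty$ such that for $\ell\ge\ell_N$, the kernel constructed for $N$ is admissible and satisfies

$$
\big|\tilde v(t+\ell y,t)-\tfrac12\phi_\tau(y)\big|\le\frac{C\log^2N}{N}\qquad(|y|\le Y,\ 1/N\le\tau\le1).
$$

Use that kernel for $\ell\in[\ell_N,\ell_{N+1})$ and apply Proposition 2.2. The last assertion follows from the definition of $n_\ell$. ∎

## Appendix C. Detailed Proof for the Shared Features

By Proposition 2.2 and (1), a stable kernel reproduces a bar if and only if, for every $\tau>0$,

$$
\cos\big(\tau\sqrt{S_\ell(q)}\big)e^{i\tau\ell q}\rightharpoonup\tfrac12e^{-\kappa\tau q^2}\quad\text{weak-}*\text{ in }L^\infty(\mathbb R). \tag{9}
$$

By conjugation symmetry, it suffices to consider $q>0$. Put $f_\ell(q)=\sqrt{S_\ell(q)}-\ell q$.

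*Proof of Theorem 3.3(a).* Twice the real part of (9) reads

$$
\cos(\tau f_\ell)+\cos\big(\tau(f_\ell+2\ell q)\big)\rightharpoonup e^{-\kappa\tau q^2}.
$$

Integrate against $se^{-s\tau}d\tau$ over $\tau>0$. Since $f_\ell+2\ell q\ge\ell q$, the second term disappears in the limit. We obtain

$$
\frac{s^2}{s^2+f_\ell^2}\rightharpoonup\frac{s}{s+\kappa q^2}\qquad\text{for every }s>0. \tag{10}
$$

Taking $s=s_0$ large shows that, for all large $\ell$,

$$
\big|\{q\in(0,2):|f_\ell(q)|>s_0\}\big|\le\tfrac14 . \tag{11}
$$

Let

$$
G_\ell(q)=\ell^3\lambda(q/\ell)-\ell q^2=2qf_\ell+f_\ell^2/\ell .
$$

By (11), there is a set $A_\ell\subset(0,1)$ of measure greater than $1/2$ on which $G_\ell(q)$ and $G_\ell(2q)$ are bounded independently of $\ell$. Therefore the quantity

$$
4G_\ell(q)-G_\ell(2q)=2\ell^3\int\big(1-\cos(q\xi/\ell)\big)^2\gamma(\xi)\,d\xi \tag{12}
$$

is bounded on $A_\ell$.

Suppose $\xi^4\gamma(\xi)$ is bounded on one side for large $|\xi|$. Then either the positive or the negative part of $\gamma$ contributes $O(1)$ to (12), uniformly for $q\in(0,1)$. The other part must also contribute $O(1)$ on $A_\ell$. So the right side of (12) stays bounded on $A_\ell$ when $\gamma$ is replaced by $|\gamma|$.

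For a small absolute $c>0$ and every real $x$, the set of $q\in(0,1)$ with $1-\cos qx<c\min(1,x^2)$ has measure at most $1/4$. Hence

$$
\int_{A_\ell}(1-\cos qx)^2dq\ge c'\min(1,x^4).
$$

Integrating over $A_\ell$ gives $\int_{|\xi|>\ell}|\gamma|\le C\ell^{-3}$ for all large $\ell$. Dyadic summation then gives

$$
\int_{|\xi|>\ell}\xi^2|\gamma|\le C/\ell,\qquad\int_{|\xi|\le\ell}\xi^4|\gamma|\le C\ell .
$$

It follows that

$$
G_\ell''(q)-G_\ell''(0)=-\ell\int\xi^2\big(1-\cos(q\xi/\ell)\big)\gamma(\xi)\,d\xi
$$

is bounded on $[0,1]$. Also $G_\ell(0)=G_\ell'(0)=0$, and $G_\ell$ is bounded at some point of $[\frac12,1]$. Thus $G_\ell$ is bounded in $C^2[0,1]$.

Along a subsequence, $G_\ell\to G$ uniformly, and so $f_\ell\to f=G/(2q)$ on $(0,1]$. Now (10) gives $f^2=s\kappa q^2$ for every $s>0$. This is impossible when $\kappa>0$. ∎

*Proof of Theorem 3.3(b).* Put

$$
W(x)=\inf_{1\le x'\le x}w(x')(x/x')^{1/4}.
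$$

Then $W\le w$, the function $W$ is nondecreasing and tends to infinity, and $W(x)x^{-1/4}$ is nonincreasing.

*Step 1: the features.* Take an even nonnegative $P_1\in C_c^\infty$ with $\int\xi^2P_1=2$. Its symbol satisfies $\lambda_1\ge0$ and $\lambda_1=k^2+O(k^4)$, and $\lambda_1\ge ck^2$ on $[-1,1]$.

Let $\chi_j$ be a smooth $\pi$-periodic function that vanishes near $\pi\mathbb Z$ and equals $\cot\theta$ when $\operatorname{dist}(\theta,\pi\mathbb Z)\ge1/j$. Choose positive integers $r_1<r_2<\cdots$ such that

$$
\|\chi_j(\pi j\,\cdot)\|_{C^5}\le W(e^{r_j}).
$$

Define $h(k)=0$ for $k>e^{-r_1}$, and

$$
h(k)=\chi_j\big(\pi j\log(1/k)\big)\qquad\text{for }r_j\le\log(1/k)\le r_{j+1}.
$$

The function $h$ vanishes near every junction, so it is smooth on $(0,\infty)$. It satisfies

$$
|k^ih^{(i)}(k)|\le CW(1/k)\le Ck^{-1/4}\qquad(0\le i\le5,\ 0<k\le1). \tag{13}
$$

Set $\lambda_2(k)=2|k|^3h(|k|)$ and $\hat P_2=-\lambda_2$. Since $\lambda_2$ is continuous with compact support, $P_2$ is smooth.

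*Step 2: decay and stability.* Split $\lambda_2$ by a smooth dyadic partition of unity. By (13) and five integrations by parts, the piece with $|k|\asymp2^{-i}$ contributes at most

$$
CW(2^i)\,2^{-4i}\min\big(1,(2^i/\xi)^5\big)
$$

to $|P_2(\xi)|$ for $\xi\ge1$. Summing over $i\ge0$ with the two monotonicity properties of $W$ gives $|P_2(\xi)|\le CW(\xi)\xi^{-4}$.

Thus $P_2$ is integrable with integral zero, and its symbol is $\lambda_2$. Moreover $|\lambda_2|\le C|k|^{11/4}$, and $\lambda_2$ vanishes for $|k|>e^{-r_1}$. Taking $r_1$ large makes $\lambda_1+\kappa\lambda_2\ge0$ for all $\kappa\in[0,\bar\kappa]$.

*Step 3: verification of (9).* Let $q$ range over a compact interval $I\subset(0,\infty)$. By (13), $f_\ell(q)=\kappa q^2h(q/\ell)+O(\ell^{-1/2})$. The left side of (9) is therefore

$$
\tfrac12e^{-i\kappa\tau q^2h(q/\ell)}+\tfrac12e^{i\kappa\tau q^2h(q/\ell)}e^{2i\tau\ell q}+o(1).
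$$

The derivative of $q^2h(q/\ell)$ is $O(\ell^{1/4})$. Integration by parts shows that the second term tends weakly to zero.

For the first term, split $I$ into boundedly many intervals on which $h(q/\ell)=\chi_j(\pi j\log(\ell/q))$. The indices $j$ tend to infinity with $\ell$. Fix $J$. Replacing the function $\chi_j$ by $\chi_J$, with the same argument, changes the term only on a set of measure $O(1/J)$.

By averaging of a rapidly oscillating continuous periodic function, the modified term converges weakly to

$$
\frac1{2\pi}\int_0^\pi e^{-i\kappa\tau q^2\chi_J(\theta)}d\theta .
$$

As $J\to\infty$, this tends to

$$
\frac1{2\pi}\int_0^\pi e^{-i\kappa\tau q^2\cot\theta}d\theta=\frac1{2\pi}\int_{\mathbb R}\frac{e^{-i\kappa\tau q^2x}}{1+x^2}dx=\tfrac12e^{-\kappa\tau q^2}.
$$

This proves (9). ∎

*Proof of Theorem 3.3(c).* Rescaling time multiplies a kernel by a constant, so we may assume that both bars have $c_0=1$. Suppose they are reproduced by $\gamma$ and $\alpha\gamma$. Stability gives $\alpha\ge0$. By (11), which also holds for $\kappa=0$, there are points $q_\ell\in(1,2)$ at which both $\sqrt{S_\ell}-\ell q$ and $\sqrt{\alpha S_\ell}-\ell q$ are bounded. Hence $\alpha=1$, and (9) shows that the attenuation coefficients agree. ∎

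## Appendix D. Proof of the Pulse Spreading Law

Let $A=-\partial_xE\partial_x$, so that $v(\cdot,t)=\cos(t\sqrt A)\,\phi(\cdot/\ell)$ for all real $t$. Put

$$
J=\lfloor\tau\ell^2/\bar l\rfloor,\qquad T_*=x_J+\frac12\sum_{j=1}^J\zeta_j,\qquad v_\ell(y,\theta)=v(x_J+\ell y,T_*+\ell\theta).
$$

The spectral theorem and energy conservation bound the $L^2(dy)$ norms of $v_\ell$, $\partial_yv_\ell$ and $\partial_\theta v_\ell$ by $C\|\phi\|_{H^1}$. Hence $v_\ell$ is bounded in $C^{1/2}(\mathbb R^2)$ by $C\|\phi\|_{H^1}$, for every realization. By density, we may assume $\phi\in C_c^\infty$. We will show that

$$
v_\ell(y,\theta)\to\tfrac12\phi_\tau(y-\theta)\quad\text{locally uniformly, in probability}. \tag{14}
$$

**Step 1: The reflection coefficient.** Let $s=z/\ell$, with $\frac12\le\operatorname{Re}z\le\frac32$ and $|z|\le\ell$. Let $U$ be the Weyl solution of $(EU')'=s^2U$ that decays at $+\infty$. Define

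$$
\sigma=EU'/s,\qquad a=U-\sigma,\qquad\Gamma=\frac{U+\sigma}{U-\sigma}.
$$

The quantity $-\sigma\bar U(x)=\int_x^\infty(E|U'|^2/s+s|U|^2)$ has positive real part, so $|\Gamma|<1$. The value $\Gamma(x)$ is analytic in $s$ and depends only on the bar to the right of $x$. From $U'=s(1+\nu)\sigma$ and $\sigma'=sU$ we get

$$
\frac{a'}a=-s-\frac{s\nu}2(1-\Gamma),\qquad\Gamma'=2s\Gamma-\frac{s\nu}2(1-\Gamma)^2. \tag{15}
$$

The variables $\Gamma_j=\Gamma(x_j)$ are identically distributed, and $\Gamma_j$ is independent of cell $j$. Within that cell,

$$
\Gamma(x)=\Gamma_j-2s(x_j-x)\Gamma_j+\frac s2(1-\Gamma_j)^2\int_x^{x_j}\nu+O(|s|^2). \tag{16}
$$

Set $x=x_{j-1}$ and take expectations of squared moduli. Since $\mathbb E\,\zeta_j=0$, we obtain $4\bar l\operatorname{Re}(s)\,\mathbb E|\Gamma_j|^2\le C|s|^2$. That is,

$$
\mathbb E|\Gamma_j|^2\le C|z|^2/\ell . \tag{17}
$$

Multiplying (16) by $\nu$ and integrating gives

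$$
\frac s2\int_0^{x_J}\nu\Gamma=\frac s2\sum_{j=1}^J\zeta_j\Gamma_j+\frac{s^2}8\sum_{j=1}^J\zeta_j^2+O\Big(|s|^2\sum_{j=1}^J|\Gamma_j|+J|s|^3\Big).
$$

The variables $\zeta_j\Gamma_j$ are orthogonal, because $\zeta_j$ is centered and independent of all cells to its right. Thus (17) shows that

$$
\Xi(z):=\frac s2\int_0^{x_J}\nu\Gamma-\kappa\tau z^2\quad\text{satisfies}\quad\mathbb E|\Xi(z)|\le C|z|^3\ell^{-1/2}.
$$

**Step 2: Uniform bounds.** Let $\Gamma^-$ be the reflection coefficient defined in the same way for the bar to the left of $x$. Fix $\psi\in C_c^\infty$, and choose $L_0$ so that $[-L_0,L_0]$ contains the supports of $\phi$ and $\psi$. For $i\in\{0,J\}$, let $\Omega_i=x_i+[-L_0\ell,L_0\ell]$. Define

$$
\Theta(z)=|\Xi(z)|+|z|\max_{\Omega_0\cup\Omega_J}\big(|\Gamma|+|\Gamma^-|\big)+|s|\sum_{i\in\{0,J\}}\max_{x\in\Omega_i}\Big|\int_{x_i}^x\nu\Big| .
$$

To bound the middle maximum, apply (17) at $O(\ell^{1/4})$ deterministic cell indices spaced about $\ell^{3/4}$ apart. Between them, use that $\Gamma$ and $\Gamma^-$ are $C|s|$-Lipschitz. The expectation of this maximum is then at most $C|z|\ell^{-1/4}$. By Doob's inequality, the last term has expectation at most $C|z|\ell^{-1/2}$. Therefore $\mathbb E\,\Theta(z)\le C|z|^3\ell^{-1/4}$.

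The function $\Theta$ is subharmonic. Let $I_\ell=\{1+i\eta:|\eta|\le\ell^{1/20}\}$. The mean value inequality on discs of radius $\frac12$ gives

$$
\mathbb E\max_{I_\ell}\Theta\le C\ell^{4/20-1/4}\to0. \tag{18}
$$

**Step 3: The resolvent.** For $x>x'$, the Wronskian formula gives the kernel of $s(s^2+A)^{-1}$ as

$$
K_s(x,x')=\frac{a(x)}{a(x')}\cdot\frac{(1+\Gamma(x))(1+\Gamma^-(x'))}{2\big(1-\Gamma(x')\Gamma^-(x')\big)} .
$$

By (15), when $\Theta$ is small and $|y|,|y'|\le L_0$,

$$
e^{sT_*}K_s(x_J+\ell y,\ell y')=\tfrac12e^{\kappa\tau z^2-z(y-y')}\big(1+O(\Theta(z))\big). \tag{19}
$$

Define

$$
F_\ell(\theta)=\mathbf 1_{\{T_*+\ell\theta>0\}}\int\psi(y)v_\ell(y,\theta)\,dy,\qquad F(\theta)=\frac12\int\psi(y)\phi_\tau(y-\theta)\,dy .
$$

The two-sided Laplace transform of $F_\ell$ is the integral of the left side of (19) against $\psi(y)\phi(y')$. The transform of $F$ is the same integral of the main term on the right. By (18), their difference tends to zero uniformly on $I_\ell$, in probability. On the whole line $\operatorname{Re}z=1$, it is at most $Ce^{C\ell}$, because $F_\ell$ is bounded and $T_*\le C\ell^2$.

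**Step 4: Inversion.** Let $m_\varepsilon$ be the Schwartz function with two-sided Laplace transform $\exp(-(\varepsilon z)^{24})$. It is an approximate identity as $\varepsilon\to0$. Invert the transform of $m_\varepsilon*(F_\ell-F)$ along $\operatorname{Re}z=1$. For fixed $\varepsilon$ and $\theta$, the contribution of $I_\ell$ tends to zero in probability. The rest of the line contributes $O(\exp(C\ell-c_\varepsilon\ell^{6/5}))$.

The uniform Hölder bound now lets us send $\varepsilon\to0$ and let $\psi$ approach a point mass. It also upgrades pointwise convergence to locally uniform convergence. This proves (14).

Finally, $\theta_\ell=(t-T_*)/\ell$ is bounded in probability, and

$$
v(X(t)+\ell y,t)=v_\ell(y+\theta_\ell,\theta_\ell).
$$

This proves the first assertion of Proposition 2.2. By the central limit theorem, $(t-X(t))/\ell$ converges in law to a centered Gaussian with variance $2\kappa\tau$. Convolution with this law sends $\phi_\tau$ to $\phi_{2\tau}$. Since $v_\ell$ is uniformly bounded and equicontinuous, the second assertion follows. ∎
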